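# Decentralized SGD and Average-direction SAM are Equivalent Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) showed that decentralized SGD (D-SGD) follows average-direction sharpness-aware minimization (SAM), up to an error cubic in the spread of the local models. This says little when the workers disagree appreciably, which is when decentralization has been seen to help. We prove that an equivalence survives there, with high dimension taking the place of consensus. It holds for non-convex losses, true mini-batch noise and as few as two workers. The residual has two terms. The first is $O(D^{-1/4})$ for smooth fixed-width networks on any data with effective rank $D$ and a sixth-moment bound. The second measures how return probabilities vary across the communication graph. We also prove three converses: (1) the equivalence holds for all admissible losses if and only if the gossip matrix is walk-regular; (2) the residual depends optimally on our complexity measure of the loss; and (3) the perturbation covariance cannot be the weight diversity matrix itself, although its expectation works.

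## 1 Introduction

In D-SGD, each worker trains a local model and mixes it with those of its neighbors (Lian et al., 2017). Zhu et al. (2023) found that the average of these models descends a Gaussian-smoothed loss. The covariance of the Gaussian is the *weight diversity matrix* $\Xi(t)$, the empirical covariance of the local models.

Their argument leaves a **gap**. It matches two second-order Taylor expansions, so any centered perturbation with covariance $\Xi(t)$ would serve as well as a Gaussian. It also becomes accurate only as the regularizer disappears. Yet the experiments that motivate it find benefits at a non-negligible consensus distance (Kong et al., 2021). Our **goal** is to decide whether D-SGD performs Gaussian smoothing in that regime, and on which networks.

One might expect that it does not, since a few local models are a poor sample of a high-dimensional Gaussian. We show the following.

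> *In high dimension, D-SGD is average-direction SAM at any bounded consensus distance, precisely when the network is walk-regular.*

Our contributions are as follows.

- We replace the cubic residual by one that does not need the consensus distance to be small (Theorem 1). Its constant is independent of the number of workers and of the spectral gap. D-SGD then has the same learning curves as an explicit centralized SAM algorithm (Corollary 2).
- We verify the hypotheses without Gaussian data, independent features or a teacher model (Proposition 3). For strongly convex losses we give a version valid for all time (Theorem 4).
- We show that the conditions on the network and on the loss are both needed (Theorem 5), and that the formula with $\Xi(t)$ is wrong at leading order (Proposition 7).

## 2 Related work

**Disagreement and flatness.** Zhang et al. (2021) interpret disagreement as a landscape-dependent noise, and Zhu et al. (2023) connect it to SAM. Wang and Johansson (2026) compute the variance of each disagreement mode after freezing the Hessian and dropping the Taylor residual. Our covariance recursion has the same form, but with a self-consistently smoothed Hessian, and we prove that it describes the nonlinear algorithm. Versini et al. (2026) expand the stationary bias and variance in the step size for strongly convex losses. Vogels et al. (2022) and Takezawa et al. (2026) refine the role of topology in convergence bounds. We know of no earlier equivalence with SAM whose error vanishes at a fixed consensus distance, step size and number of workers.

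**High-dimensional SGD.** Deterministic limits for a single worker go back to Saad and Solla (1995). Modern versions use a closed family of summary statistics (Ben Arous et al., 2022), Gaussian data (Collins-Woodfin et al., 2024), or mixtures of product measures (Gheissari and Jagannath, 2025). Our argument needs none of these structures.

**Gaussian closures.** Replacing a nonlinearity by its best affine approximation under a Gaussian is statistical linearization (Booton, 1954). The resulting moment equations appear in filtering (Särkkä, 2007) and variational inference (Lambert et al., 2022). Our error bound combines Lindeberg's replacement method with the idea behind second-order Poincaré inequalities (Chatterjee, 2009).

## 3 Preliminaries

**Basic notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a loss $\ell(w;z)$ with $w\in\mathbb R^d$, put $L(w)=\mathbb E\,\ell(w;z)$. The gradient $\nabla\ell(w;z)$ has mean $\nabla L(w)$ and covariance $\Sigma(w)$. A subscript denotes Gaussian smoothing:
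$$f_C(w)=\mathbb E_{\epsilon\sim\mathcal N(0,C)}f(w+\epsilon).$$

**D-SGD.** The gossip matrix $P\in\mathbb R^{m\times m}$ is symmetric and doubly stochastic, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_m$. All workers start at a deterministic $w_0$ and update
$$w_j(t+1)=\sum_kP_{jk}w_k(t)-\frac\eta B\sum_{b=1}^B\nabla\ell(w_j(t);z_{t,j,b}),$$
where all samples are i.i.d. Define
$$w_a=\frac1m\sum_jw_j,\qquad \Xi=\frac1m\sum_j(w_j-w_a)(w_j-w_a)^\top,\qquad G=\frac1m\sum_j\nabla L(w_j).$$
The consensus distance is $\operatorname{Tr}\Xi$. Given the past $\mathcal F_t$, the mean of $w_a(t+1)$ is $w_a(t)-\eta G(t)$.

**Walk-regularity.** We measure the irregularity of the network by
$$\delta_P=\sup_{n\ge0}\Big[\frac1m\sum_j\Big((P^n)_{jj}-\frac1m\operatorname{Tr}P^n\Big)^2\Big]^{1/2}.$$
Following Godsil and McKay (1980), we call $P$ *walk-regular* if $\delta_P=0$. With uniform edge weights, rings, tori, hypercubes and complete graphs are walk-regular. Paths and stars with $m\ge3$ are not.

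**Effective dimension.** Fix a matrix $0\prec\Lambda\preceq I$ with $D=\operatorname{Tr}\Lambda\ge1$. On a first reading, take $\Lambda=I$ and $D=d$. Put $|v|_\Lambda=|\Lambda^{1/2}v|$ and $\|M\|_\Lambda=\|\Lambda^{1/2}M\Lambda^{1/2}\|_1$. Fix $K\ge1$, and call a multilinear map $\mathcal T$ *dominated* if
$$|\mathcal T[v_1,\dots,v_k]|\le K\prod_i|v_i|_\Lambda .$$
A $C^3$ map into a Euclidean space is *regular* if it is $K$-Lipschitz and its second and third derivatives are dominated.

**Assumption 1.** We have $L\in C^5$ and $\Sigma\in C^3$. At every $w$:

1. $\|\nabla^2L\|\le K$;
2. $\nabla^3L,\nabla^4L,\nabla^5L$ and $\Sigma,\nabla\Sigma,\nabla^2\Sigma,\nabla^3\Sigma$ are dominated;
3. $\mathbb E|\nabla\ell-\nabla L|^6\le(KD)^3$.

The complexity of the loss is measured by
$$\delta_L=D^{-1/2}+D^{-1}\sup_w\big(\|\nabla^3L(w)\|_F+\|\nabla\Sigma(w)\|_F\big).$$
A dominated three-tensor has Frobenius norm at most $KD$. So for large $D$, the quantity $\delta_L$ is small unless one of these tensors has the largest possible order.

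**Regime.** We fix $\Theta,T>0$ and assume
$$\eta D/B\le\Theta,\qquad \eta t\le T.\tag{1}$$
The symbol $\lesssim$ hides constants depending only on $K,\Theta,T$. We write $X=O_2(a)$ when $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}\lesssim a$, using the Frobenius norm for matrices.

## 4 Theoretical results

### 4.1 Equivalence at a non-vanishing consensus distance

Starting from $\mu_0=w_0$ and $\Gamma_0(\lambda)=0$, define the deterministic recursion
$$\begin{aligned}
V_t&=\frac1m\sum_{k=1}^m\Gamma_t(\lambda_k),\qquad H_t=\nabla^2L_{V_t}(\mu_t),\qquad \mu_{t+1}=\mu_t-\eta\nabla L_{V_t}(\mu_t),\\
\Gamma_{t+1}(\lambda)&=(\lambda I-\eta H_t)\,\Gamma_t(\lambda)\,(\lambda I-\eta H_t)+\frac{\eta^2}B\Sigma_{V_t}(\mu_t).
\end{aligned}\tag{2}$$
Split $V_t=U_t+C_t$, where $U_t=\frac1m\Gamma_t(1)$ and $C_t=\frac1m\sum_{k\ge2}\Gamma_t(\lambda_k)$.

**Theorem 1 (D-SGD as SAM, without consensus).** *Under Assumption 1 and (1), for every $m$ and $P$,*
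$$\mathbb E[w_a(t+1)\mid\mathcal F_t]=w_a(t)-\eta\,\mathbb E_{\epsilon\sim\mathcal N(0,\,\mathbb E\Xi(t))}\big[\nabla L(w_a(t)+\epsilon)\big]+\eta\,O_2(\delta_L+\delta_P).$$
*Moreover $\|\mathbb E\Xi(t)-C_t\|_\Lambda\lesssim\delta_L+\delta_P$, and the formula also holds with $C_t$ in place of $\mathbb E\Xi(t)$.*

The proofs for this section are in Appendix A.

**The workers need not be close.** Suppose $\operatorname{Tr}\Sigma\ge\sigma^2D$ and $\eta D/B=\Theta$. For $t\ge1$, the noise of the last step alone gives
$$\mathbb E\operatorname{Tr}\Xi(t)\ge(1-1/m)\,\sigma^2\eta\Theta .$$
With a fixed step size and $B\propto D$, the cubic residual bound of Zhu et al. therefore stays bounded away from zero. Ours tends to zero with $\delta_L$ on every walk-regular network.

**A centralized counterpart.** Consider average-direction SAM with the same total batch size and independent perturbations $\epsilon_{t,b}\sim\mathcal N(0,C_t)$:
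$$v(t+1)=v(t)-\frac\eta{mB}\sum_{b=1}^{mB}\nabla\ell(v(t)+\epsilon_{t,b};z_{t,b}),\qquad v(0)=w_0.\tag{3}$$

**Corollary 2 (Equal learning curves).** *In the setting of Theorem 1, for every regular $f:\mathbb R^d\to\mathbb R$,*
$$f(w_a(t))=f_{U_t}(\mu_t)+O_2(\delta_L+\delta_P),\qquad f(v(t))=f_{U_t}(\mu_t)+O_2(\delta_L).$$

Thus single, independent runs of the two algorithms agree. A walk-regular network enters only through its spectrum.

**Models covered.** Let $w=(W,a)\in\mathbb R^{n\times r}\times\mathbb R^q$ and $\ell(w;x,y)=\phi_y(W^\top x,a)$. Here $W$ is a first layer of width $r$, and $a$ collects the other parameters.

**Proposition 3 (General data).** *Suppose the derivatives of $\phi_y$ of orders one to five are bounded by $K_0$. Suppose also that $\mathbb E(v^\top x)^6\le K_0(v^\top\Lambda_0v)^3$ for all $v$, where $0\prec\Lambda_0\preceq I$ and $\operatorname{Tr}\Lambda_0\ge1$. Then Assumption 1 holds with $D=r\operatorname{Tr}\Lambda_0+q$, the loss $L$ is regular, and $\delta_L\le K_1D^{-1/4}$. The constants $K,K_1$ depend only on $K_0,r,q$.*

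The labels are arbitrary. Examples are logistic regression, softmax regression, and fixed-width tanh classifiers whose upper layers are frozen or smoothly clipped. Adding weight decay preserves Assumption 1 and leaves $\delta_L$ unchanged.

**Theorem 4 (All times).** *Let Assumption 1 hold with $\nabla^2L\succeq\alpha I$, where $\alpha>0$. Let $P$ be walk-regular and $\eta K\le P_{11}$. There is $\Theta_0=\Theta_0(K,\alpha)>0$ such that, if $\eta D/B\le\Theta_0$, the conclusions of Theorem 1 hold for all $t$, with constants depending only on $K$ and $\alpha$.*

### 4.2 Proof sketch and idea

**(1) Linearize around the smoothed loss.** Write $w_j\approx\mu+u_j$, where $u_j$ is accumulated noise with covariance $V$. The length of $u_j$ may be of order one, but its variance in each direction is $O(1/D)$. For such vectors we prove
$$\nabla L(\mu+u_j)\approx\nabla L_V(\mu)+\nabla^2L_V(\mu)\,u_j .$$
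The constant term contains the Gaussian smoothing to all orders.

**(2) Average over workers.** The covariance of $u_j$ is a combination of the return probabilities $(P^n)_{jj}$. On a walk-regular network, all workers therefore have the same $V$ and the same affine map. Hence $G\approx\nabla L_V(\mu)+\nabla^2L_V(\mu)u_a$, where $u_a$ is the average of the $u_j$.

**(3) Undo the linearization.** The vector $u_a$ has covariance $U=V-C$. Step (1), applied to $L_C$ and $u_a$, identifies the same affine expression with $\nabla L_C(w_a)$.

> **Intuition.** The workers do not have to sample the Gaussian between them. In high dimension each one already computes the smoothed gradient, plus a linear term that averaging removes.

### 4.3 Limits of the equivalence

**Theorem 5 (Converse).** *Fix a gossip matrix $P$ with $m\ge2$. Take $\Lambda=I$, $\eta=1$ and $B=d$.*

*(a) Suppose $P$ is not walk-regular. There are $K$, $t$ and, for each $d$, a problem satisfying Assumption 1 with $\delta_L=O(d^{-1/2})$, such that for all measurable maps $\Psi_d$,*
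$$\mathbb P\Big(\big|G(t)-\Psi_d(w_a(0),\dots,w_a(t))\big|\ge\tfrac1{3m}\Big)\to1\qquad(d\to\infty).$$

*(b) There are absolute constants $K,c>0$ with the following property. For all large $d$ and all $\tau\in[d^{-1/2},1]$, some problem satisfies Assumption 1 with $\delta_L\asymp\tau$ and*
$$\inf_\Psi\|G(1)-\Psi(w_a(1))\|_{L^2}\ge c\tau/\sqrt m .$$

By Theorem 1 and part (a), the equivalence holds along all admissible sequences with $\delta_L\to0$ if and only if $P$ is walk-regular. On any other network, the averaged model's drift need not be a function of its own trajectory. By part (b), the linear dependence on $\delta_L$ is optimal for each fixed network.

### 4.4 Gradient smoothing and the total batch size

The smoothing bound of Zhu et al. involves $1/\lambda_{\min}(\Xi)$, which is infinite when $m\le d$. The matrix $C_t$ has no such rank restriction.

**Corollary 6.** *In the setting of Theorem 1, let $\Sigma(w)\succeq\sigma^2\Lambda$ for all $w$, and let $t\ge1$.*

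*(a) We have $C_t\succeq(1-1/m)\,\eta^2\sigma^2\Lambda/B$.*

*(b) If $\ell=\phi_y(w^\top x)$ with $|\phi_y'|\le1$, and $x^\top C_tx\ge\rho^2>0$ almost surely, then $\nabla L_{C_t}$ is $\|\mathbb Exx^\top\|/\rho$-Lipschitz.*

*(c) We have $w_a(t)=\mu_t+O_2(m^{-1/2}+\delta_L+\delta_P)$. Centralized SGD with batch size $mB$ is within $O_2(m^{-1/2})$ of gradient descent on $L$.*

So when workers are added at a fixed local batch size, centralized SGD loses its smoothing. D-SGD keeps it, while the noise in its averaged model decreases.

## 5 A solvable example

In place of experiments, we compute one case exactly. Take a periodic neuron $\ell(\theta,v;x)=\sin(\theta+v^\top x)$ with $x\sim\mathcal N(0,I_n)$. Proposition 3 applies, and $L=\sin\theta\,e^{-|v|^2/2}$.

**Proposition 7 (The random covariance fails).** *Let $m\ge2$, $w_0=0$, $\eta=1$, and let $n\to\infty$ with $n/B\to\rho>0$. At $t=1$, the $\theta$-components of the following vectors, divided by $\cos1$, have these limits in probability.*

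| Vector | Limit |
|---|---|
| True drift $G$ | $e^{-\rho/2}$ |
| $\nabla L_{\mathbb E\Xi}(w_a)$ | $e^{-\rho/2}$ |
| $\nabla L_{\Xi}(w_a)$ | $e^{-\rho/2m}(1+\rho/m)^{-(m-1)/2}$ |
| $\nabla L(w_a)$ | $e^{-\rho/2m}$ |

*Proof.* After one step, $\theta_j=-1$ and the $v_j$ are i.i.d. $\mathcal N(0,I/B)$. Thus $|v_j|^2\to\rho$ and $|v_a|^2\to\rho/m$, which gives the first and last rows. If $\epsilon\sim\mathcal N(0,\mathbb E\Xi)$, then $v_a+\epsilon\sim\mathcal N(0,I/B)$, which gives the second.

An orthogonal change of the worker index gives $v_a=g_1/\sqrt m$ and $\Xi=\frac1m\sum_{k\ge2}g_kg_k^\top$, with $g_k$ i.i.d. $\mathcal N(0,I/B)$. Their Gram matrix tends to $\rho I_m$. A sample from $\mathcal N(0,\Xi)$ is $\epsilon=m^{-1/2}\sum_{k\ge2}\zeta_kg_k$ with standard normal $\zeta_k$. So $|v_a+\epsilon|^2\to\frac\rho m(1+\sum_k\zeta_k^2)$. Bounded convergence and the chi-square Laplace transform give the third row. ∎

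Relative to the plain gradient, the formula with $\Xi$ predicts damping that is polynomial in $\rho$. The true damping is exponential, even with two workers.

## 6 Discussion

**Question 1: How should gossip scale with the batch size?** With $\gamma=(1-\lambda)/\eta$, recursion (2) reads
$$\frac{\Gamma_{t+1}-\Gamma_t}\eta=-(\gamma I+H_t)\Gamma_t-\Gamma_t(\gamma I+H_t)+\frac\eta B\Sigma_{V_t}(\mu_t)+\eta(\gamma I+H_t)\Gamma_t(\gamma I+H_t).$$
Apart from the last term, only $\eta/B$ and the spectrum of $(I-P)/\eta$ appear. This suggests scaling $\eta$, $B$ and $I-P$ together when the step size is small.

**Question 2: Is the weight diversity a posterior covariance?** Take $\Sigma=\sigma^2I$ and drop that last term. At $\gamma=0$ we obtain, up to scaling, the covariance equation of Gaussian variational inference (Lambert et al., 2022). When $\gamma I+H\succ0$, the equilibrium is $\frac{\eta\sigma^2}{2B}(\gamma I+H)^{-1}$. In this simplified reading, $\mathbb E\Xi$ is a mixture of tempered variational covariances, each shrunk by gossip.

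**Future work.** We assume identically distributed data and bounded derivatives. Outside Theorem 4, the constants grow quickly with $T$. The results also need a large effective dimension, so they complement the Taylor estimate near consensus. Heterogeneous data, growing width and long non-convex runs remain open.

## 7 Conclusion

The equivalence of D-SGD and average-direction SAM extends beyond a Taylor expansion. In high dimension it holds at a non-vanishing consensus distance, with the expected weight diversity as covariance. Walk-regularity is the exact condition on the network.

## Appendix A: Proofs

### A.1 Linearization along a martingale

Smoothing commutes with differentiation, preserves uniform bounds on derivatives, and satisfies $(f_C)_{C'}=f_{C+C'}$. We use three further facts.

**(F1)** We have $\|M\|_\Lambda\le\min\{\|M\|_1,\sqrt D\|M\|_F\}$, by Hölder's inequality for matrix norms.

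**(F2)** The maps $\nabla L$, $D^{-1/2}\nabla^2L$ and $D^{-1/2}\Sigma$ are regular, with the Frobenius norm on matrices. Indeed, if $|N[v,v']|\le c|v|_\Lambda|v'|$, then row $i$ of $N$ has length at most $c\sqrt{\Lambda_{ii}}$. So $\|N\|_F\le c\sqrt D$.

**(F3)** For regular $f$ and symmetric $M$,
$$|\nabla^2f[M]|\le K\|M\|_\Lambda,\qquad |f_C-f_{C'}|\le\tfrac K2\|C-C'\|_\Lambda .$$
For the first bound, diagonalize $\Lambda^{1/2}M\Lambda^{1/2}$. For the second, integrate $\frac d{ds}f_{C_s}=\frac12\nabla^2f_{C_s}[C-C']$ along $C_s=C'+s(C-C')$. Taking $f=\nabla^2L\,v$ for unit vectors $v$ also gives $\|\nabla^2L_C-\nabla^2L_{C'}\|\le\frac K2\|C-C'\|_\Lambda$.

**Lemma A.1.** *Let $\Delta_1,\dots,\Delta_N$ be martingale differences in $\mathbb R^d$ with conditional covariances $S_i$. Let $\bar S_i\succeq0$ and $a_i$ be deterministic, with*
$$\|S_i\|\le a_i/D,\quad\operatorname{Tr}\bar S_i\le a_i,\quad\mathbb E|\Delta_i|^6\le a_i^3,\quad a_i\le A/D,\quad\textstyle\sum_ia_i\le A .$$
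*Put $u=\sum_i\Delta_i$, $V=\sum_i\bar S_i$ and $M=\sum_i\big\|\|S_i-\bar S_i\|_\Lambda\big\|_{L^2}$. For deterministic $x$ and regular $f$, with constants depending only on $K$ and $A$:*

*(a) $f(x+u)=f_V(x)+O_2\big(D^{-1/2}(1+\sup\|\nabla f\|_F)+M\big)$.*

*(b) $\nabla L(x+u)=\nabla L_V(x)+\nabla^2L_V(x)u+O_2(\delta_L+M)$.*

*Proof.* Put $x_i=x+\sum_{k\le i}\Delta_k$ and $R_i=\sum_{k>i}\bar S_k$. Fix $i$ and let $g=f_{R_i}$, so that $f_{R_{i-1}}=g_{\bar S_i}$. Expanding both $g(x_i)$ and $g_{\bar S_i}(x_{i-1})$ around $x_{i-1}$ gives
$$f_{R_i}(x_i)-f_{R_{i-1}}(x_{i-1})=\nabla g\,\Delta_i+\tfrac12\nabla^2g[\Delta_i\Delta_i^\top-S_i]+\tfrac12\nabla^2g[S_i-\bar S_i]+r_i .$$
A Gaussian with covariance $\bar S_i$ has third absolute moment at most $3a_i^{3/2}$. So $|r_i|\le\frac K6(|\Delta_i|^3+3a_i^{3/2})$.

We sum over $i\le n$ and bound the last three terms in $L^2$.

- The second terms are martingale differences. Their sum is at most $K(\sum a_i^2)^{1/2}\le KA/\sqrt D$.
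- The third terms contribute at most $KM$, by (F3).
- The remainders contribute at most $K\sum a_i^{3/2}\le KA^{3/2}/\sqrt D$.

Therefore, for every $n\le N$,
$$f_{R_n}(x_n)-f_V(x)=\sum_{i\le n}\nabla f_{R_i}(x_{i-1})\Delta_i+O_2(D^{-1/2}+M).\tag{4}$$
For bounded predictable matrices $J_i$, orthogonality and $\|S_i\|\le a_i/D$ give
$$\mathbb E\Big|\sum_iJ_i\Delta_i\Big|^2\le\frac AD\max_i\mathbb E\|J_i\|_F^2.\tag{5}$$
Together, (4) and (5) bound $f_{R_n}(x_n)-f_V(x)$ by the error in (a), for every $n$. The case $n=N$ is (a).

For (b), apply this bound to $D^{-1/2}\nabla^2L$, whose derivative has Frobenius norm at most $\sqrt D\,\delta_L$. We get
$$D^{-1/2}\big(\nabla^2L_{R_{i-1}}(x_{i-1})-\nabla^2L_V(x)\big)=O_2(\delta_L+M).$$
By (F3), replacing $R_{i-1}$ by $R_i$ costs at most $Ka_i\le KA/D$. Now take $f=\nabla L$ and $n=N$ in (4), and subtract $\nabla^2L_V(x)u$ from both sides. Inequality (5) with $J_i=\nabla^2L_{R_i}(x_{i-1})-\nabla^2L_V(x)$ proves (b). ∎

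### A.2 Comparison with a linear system

Write D-SGD as
$$w_j(s+1)=\sum_kP_{jk}w_k(s)-\eta\nabla L(w_j(s))-\frac\eta B\sum_b\xi_{s,j,b}.$$
In lexicographic order, the $\xi_{s,j,b}$ are martingale differences. Their conditional covariances are $\Sigma(w_j(s))$, and their sixth moments are at most $(KD)^3$.

For use in Corollary 2, this subsection allows two relaxations. First, $L$ and $\Sigma$ may depend deterministically on $s$, with common bounds $K$ and $\delta_L$. Second, each conditional covariance may exceed $\Sigma(w_j(s))$ by a positive semidefinite matrix of trace at most $K$.

Let $\bar V_j(s)\succeq0$ be any deterministic matrices. Let $g_j(s),H_j(s),\bar\Sigma_j(s)$ be $\nabla L,\nabla^2L,\Sigma$ smoothed by $\bar V_j(s)$ and evaluated at $\mu_j(s)$. Here $\mu_j(0)=w_0$, $u_j(0)=0$, and
$$\begin{aligned}
\mu_j(s+1)&=\sum_kP_{jk}\mu_k(s)-\eta g_j(s),\\
u_j(s+1)&=\sum_kP_{jk}u_k(s)-\eta H_j(s)u_j(s)-\frac\eta B\sum_b\xi_{s,j,b}.
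\end{aligned}$$
The second recursion uses the actual noise of D-SGD, but its coefficients are deterministic. Put $\mathcal M_s=P\otimes I-\eta\operatorname{diag}(H_j(s))$ and $\Phi^{t,s}=\mathcal M_{t-1}\cdots\mathcal M_{s+1}$. Then
$$u_j(t)=-\frac\eta B\sum_{s<t}\sum_{k,b}\Phi^{t,s}_{jk}\,\xi_{s,k,b}.\tag{6}$$
Define its nominal covariance by
$$\hat V_j(t)=\frac{\eta^2}B\sum_{s<t}\sum_k\Phi^{t,s}_{jk}\bar\Sigma_k(s)(\Phi^{t,s}_{jk})^\top .$$
Write $\operatorname{rms}_j$ for the root mean square over workers, and set
$$\begin{aligned}
e_t&=\operatorname{rms}_j\|w_j(t)-\mu_j(t)-u_j(t)\|_{L^2},\\
p_t&=\operatorname{rms}_j\|\nabla L(w_j(t))-g_j(t)-H_j(t)u_j(t)\|_{L^2},\\
q_t&=\operatorname{rms}_j\,q_{t,j},\qquad q_{t,j}=D^{-1/2}\|\Sigma(w_j(t))-\bar\Sigma_j(t)\|_{L^2}.
\end{aligned}$$

**Proposition A.2.** *Let $\nu=\max_{s\le t}\operatorname{rms}_j\|\hat V_j(s)-\bar V_j(s)\|_\Lambda$. Under (1), $e_t+p_t+q_t\lesssim\delta_L+\nu$.*

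*Proof.* The blocks of the propagator satisfy
$$\|\Phi^{t,s}_{jk}\|\le\big[(P+\eta KI)^{t-s-1}\big]_{jk}.\tag{7}$$
So the matrix with entries $\|\Phi^{t,s}_{jk}\|^2$ has row and column sums at most $e^{2KT}$.

Apply Lemma A.1 to (6), indexed by $i=(s,k,b)$, with
$$\bar S_i=(\eta/B)^2\,\Phi^{t,s}_{jk}\bar\Sigma_k(s)(\Phi^{t,s}_{jk})^\top,\qquad a_i=2KD(\eta/B)^2\|\Phi^{t,s}_{jk}\|^2 .$$
The first three hypotheses follow from $\Sigma\preceq K\Lambda$ and the moment bound. By (1),
$$a_i\le2K\Theta^2e^{2KT}/D,\qquad\sum_ia_i\le2K\Theta Te^{2KT}.$$
So we may take $A\lesssim1$. In particular, $u_j(t)=O_2(1)$.

By (F1), the quantity $M$ of the lemma satisfies, for worker $j$,
$$M_j\le\Theta\eta\sum_{s<t}\sum_k\|\Phi^{t,s}_{jk}\|^2\,(q_{s,k}+K/D).$$
The row and column bounds then give
$$\operatorname{rms}_jM_j\lesssim D^{-1}+\eta\sum_{s<t}q_s.\tag{8}$$

At $x=\mu_j(t)$, use part (a) of the lemma for $D^{-1/2}\Sigma$ and part (b) for $\nabla L$. Replace $\hat V_j$ by $\bar V_j$ using (F3). Replace $\mu_j+u_j$ by $w_j$ using the Lipschitz bounds in (F2). With $y_t=e_t+\eta\sum_{s<t}q_s$, this yields
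$$p_t+q_t\lesssim y_t+\delta_L+\nu ,$$
and the same bound holds at all earlier times.

Subtracting the recursions and using $\|P\|\le1$ gives $e_{s+1}\le e_s+\eta p_s$. Hence $y_{s+1}\le y_s+c\eta(y_s+\delta_L+\nu)$ with $c\lesssim1$. Since $y_0=0$ and $\eta t\le T$, Grönwall's inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

Put $\delta=\delta_L+\delta_P$. Choose $\bar V_j(s)=V_s$ for every $j$. Then $\mu_j(s)=\mu_s$ and $H_j(s)=H_s$, as in (2).

**(1) Compare the workers' covariances.** Expand $\Gamma_t(\lambda)=\sum_n\lambda^nQ_n$. Recursion (2) gives
$$\sum_n\|Q_n\|_1\le t(1+\eta K)^{2t}\,\frac{\eta^2KD}B\lesssim1 .$$
In particular, $\operatorname{Tr}V_t\lesssim1$. An orthonormal eigenbasis $(\varphi_k)$ of $P$ block-diagonalizes every $\mathcal M_s$. Therefore
$$\hat V_j(t)=\sum_k\varphi_k(j)^2\,\Gamma_t(\lambda_k)=\sum_n(P^n)_{jj}Q_n .$$
The average of these matrices over $j$ is $V_t$. Minkowski's inequality gives $\nu\lesssim\delta_P$. With $u_a=\frac1m\sum_ju_j$, Proposition A.2 now yields
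$$w_a=\mu_t+u_a+O_2(\delta),\qquad G=\nabla L_{V_t}(\mu_t)+H_tu_a+O_2(\delta).\tag{9}$$

**(2) Identify the drift.** Averaging the recursion for $u_j$ gives
$$u_a(t)=-\frac\eta{mB}\sum_{s<t}\sum_{k,b}F_s\,\xi_{s,k,b},\qquad F_s=(I-\eta H_{t-1})\cdots(I-\eta H_{s+1}).$$
Lemma A.1 applies with
$$\bar S_i=\Big(\frac\eta{mB}\Big)^2F_s\Sigma_{V_s}(\mu_s)F_s^\top,\qquad a_i=KD\Big(\frac\eta{mB}\Big)^2\|F_s\|^2 .$$
Here $\sum_i\bar S_i=U_t$, $\sum_ia_i\lesssim1/m$ and $M\lesssim\eta\sum_{s<t}q_s\lesssim\delta$. Apply part (b) to the loss $L_{C_t}$. Since $C_t+U_t=V_t$,
$$\nabla L_{C_t}(\mu_t+u_a)=\nabla L_{V_t}(\mu_t)+H_tu_a+O_2(\delta).$$
Comparison with (9) proves $G=\nabla L_{C_t}(w_a)+O_2(\delta)$.

**(3) Identify the covariance.** Let $\Xi^u=\frac1m\sum_ju_ju_j^\top-u_au_a^\top$, the empirical covariance of the $u_j$. The inequality $\|xx^\top-yy^\top\|_1\le|x-y|(|x|+|y|)$ and Cauchy–Schwarz give $\mathbb E\|\Xi-\Xi^u\|_1\lesssim\delta$.

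In Lemma A.1 we have $\mathbb Euu^\top=\sum_i\mathbb ES_i$, so $\|\mathbb Euu^\top-V\|_\Lambda\le M$. Apply this to each $u_j$, using (8), and to $u_a$. We get $\|\mathbb E\Xi^u-(V_t-U_t)\|_\Lambda\lesssim\delta$.

Thus $\|\mathbb E\Xi-C_t\|_\Lambda\lesssim\delta$. By (F3), we may replace $C_t$ by $\mathbb E\Xi$ in the drift. ∎

### A.4 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* For scalar regular $f$ we have $\|\nabla f\|_F\le K$. The first claim follows from (9) and Lemma A.1(a), applied to $u_a$.

Algorithm (3) is a system with one worker, batch size $mB$ and loss $L_{C_t}$ at step $t$. Its per-sample covariance at $v$ is
$$\Sigma_{C_t}(v)+\operatorname{Cov}_\epsilon\nabla L(v+\epsilon).$$
Since $\nabla L$ is $K$-Lipschitz and $\operatorname{Tr}C_t\lesssim1$, the vector $\nabla L(v+\epsilon)-\nabla L_{C_t}(v)$ has sixth moment $\lesssim1$. After enlarging $K$, the system therefore satisfies the relaxed hypotheses of Section A.2, with the pair $(L_{C_t},\Sigma_{C_t})$.

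Choose $\bar V(t)=U_t$. The coefficients are then those of (2), so $\hat V(t)=U_t$ and $\nu=0$. Proposition A.2, (8) and Lemma A.1(a) give the second claim. ∎

*Proof of Proposition 3.* Here constants depend on $K_0,r,q$. Put $X=\operatorname{diag}(x,\dots,x,I_q)$ and $\Lambda=\operatorname{diag}(\Lambda_0,\dots,\Lambda_0,I_q)$, with $r$ repeated blocks. Then $\ell=\phi_y(X^\top w)$ and $\|X^\top v\|_{L^6}\lesssim|v|_\Lambda$. We have
$$\nabla^kL[v_1,\dots,v_k]=\mathbb E\,\nabla^k\phi_y[X^\top v_1,\dots,X^\top v_k],$$
$$\Sigma=\mathbb E[X\nabla\phi_y\nabla\phi_y^\top X^\top]-\nabla L\nabla L^\top .$$
By Hölder's inequality, $\nabla^kL$ for $1\le k\le5$ and $\nabla^k\Sigma$ for $0\le k\le3$ are dominated, for a suitable $K$. Minkowski's inequality gives $\mathbb E|x|^6\le K_0(\operatorname{Tr}\Lambda_0)^3$. This proves Assumption 1 and the regularity of $L$.

Both $\nabla^3L$ and the derivative of the first term of $\Sigma$ have the form $\mathcal T=\mathbb E\,\mathcal A(z)[X^\top\cdot,X^\top\cdot,X^\top\cdot]$, with $\mathcal A(z)$ bounded. For an independent copy $X'$,
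$$\|\mathcal T\|_F^2\lesssim\mathbb E\|X^\top X'\|^3\le1+\mathbb E|x^\top x'|^3\lesssim1+\mathbb E|x'|^3\lesssim D^{3/2}.$$
The derivative of $\nabla L\nabla L^\top$ has Frobenius norm at most $2|\nabla L|\|\nabla^2L\|_F\lesssim\sqrt D$. Hence $\delta_L\lesssim D^{-1/4}$. ∎

### A.5 Proof of Theorem 4

Let $\Theta=\eta D/B\le1$, and let constants $c$ depend only on $K,\alpha$. Use the choices of Section A.3, for which $\nu=0$.

If $\alpha I\preceq H\preceq KI$, then $\|P_{jj}I-\eta H\|\le P_{jj}-\eta\alpha$. So (7) holds with the nonnegative matrix $P-\eta\alpha I$, whose row sums are $1-\eta\alpha$. The sums over time become geometric. Thus $A\le c$, and (8) becomes
$$\operatorname{rms}_jM_j\le c(D^{-1}+\Theta q^*),\qquad q^*=\max_{s\le t}q_s<\infty .$$

Write $\nabla L(w_j)-\nabla L(\mu_s+u_j)=\tilde H_j(w_j-\mu_s-u_j)$, where $\alpha I\preceq\tilde H_j\preceq KI$. The same block bound and Lemma A.1(b) give
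$$e_{s+1}\le(1-\eta\alpha)e_s+c\eta(\delta_L+\Theta q^*).$$
It follows that $e_s$, and then $p_s$ and $q_s$, are at most $c(\delta_L+\Theta q^*)$ for $s\le t$. If $c\Theta\le1/2$, all three are at most $2c\delta_L$.

Steps (2) and (3) of Section A.3 now hold uniformly in $t$, because $\|F_s\|\le(1-\eta\alpha)^{t-s-1}$. ∎

### A.6 Proof of Theorem 5

In both parts take $w_0=0$ and $\ell(w;z)=L(w)+z^\top w$ with $z\sim\mathcal N(0,I)$. Then $\Sigma=I$, and each worker receives independent $\mathcal N(0,I/d)$ noise at each step.

**(a)** Let $n\ge1$ be the least exponent for which $P^n$ has a non-constant diagonal, and put $k=\lceil n/2\rceil$. For $i<k$, the diagonal of $(P-hI)^{2i}$ is constant for every $h$.

For some $h\in\{0,1\}$, the diagonal of $(P-hI)^{2k}$ is non-constant. If $n$ is even, take $h=0$. If $n$ is odd, the diagonals for $h=0$ and $h=1$ differ by $(n+1)\operatorname{diag}(P^n)$ plus a constant, so they cannot both be constant. Fix such an $h$.

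Put $t=k+1$ and $Q(s)=\sum_{i<s}(P-hI)^{2i}$. Let $\rho=\max_jQ_{jj}(t)$, and let $S$ be the set of workers attaining it. This set is nonempty and proper. All other values $Q_{jj}(s)$ with $s\le t$ are smaller than $\rho$.

Choose a smooth compactly supported $\chi$ that equals $1$ near $\rho$ and $0$ near those other values. Define a radial loss by
$$\nabla L(w)=\big(h+\chi(|w|^2)\big)w .$$
Its derivatives of orders two to five are bounded in operator norm, uniformly in $d$. The third is a combination of $\chi''w^{\otimes3}$ and permutations of $\chi'\,w\otimes I$. Its Frobenius norm is $O(\sqrt d)$, so $\delta_L=O(d^{-1/2})$.

Consider the linear process obtained by setting $\chi=0$. In it, $|w_j(s)|^2\to Q_{jj}(s)$ in probability. So with probability tending to one, D-SGD coincides with it up to time $t$, and
$$G(t)=h\,w_a(t)+\frac1m\sum_{j\in S}w_j(t).$$

In the linear process, condition on all noise before step $t-1$ and on the average noise at step $t-1$. This fixes $w_a(0),\dots,w_a(t)$. The right side remains Gaussian, with covariance $\beta^2I/d$, where
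$$\beta^2=\frac{|S|(m-|S|)}{m^3}\ge\frac1{2m^2}.$$
Among balls of a given radius, an isotropic Gaussian gives most mass to the one centered at its mean. The mass of any ball of radius $\beta/2$ therefore tends to zero, uniformly in its center. Since $\beta/2>1/(3m)$, the claim follows.

**(b)** A three-tensor with independent standard Gaussian entries has operator norm $O(\sqrt d)$ with high probability (Tomioka and Suzuki, 2014). Its symmetrization has no larger operator norm, and has Frobenius norm of order $d^{3/2}$. So there is a symmetric $\mathcal T$ with operator norm at most $1$ and $\|\mathcal T\|_F\ge c_0d$.

Take a fixed smooth compactly supported $\chi$ that equals $1$ on $[0,2]$, and let
$$L(w)=\tfrac\tau6\,\mathcal T[w,w,w]\,\chi(|w|^2).$$
Its derivatives up to order five have operator norm $O(\tau)$, and $\nabla^3L(0)=\tau\mathcal T$. Hence $\delta_L\asymp\tau$.

The $w_j(1)$ are i.i.d. $\mathcal N(0,I/d)$. Outside an event of exponentially small probability,
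$$G(1)=\tfrac\tau2\big(\mathcal T[w_aw_a^\top]+\mathcal T[\Xi]\big).$$
Both sides have $L^4$ norm $O(\tau)$, so they differ by $o(\tau)$ in $L^2$.

As in Proposition 7, $\Xi=\frac1m\sum_{k\ge2}g_kg_k^\top$, where the $g_k$ are i.i.d. $\mathcal N(0,I/d)$ and independent of $w_a$. The variance formula for Gaussian quadratic forms gives
$$\mathbb E\big|\mathcal T[\Xi]-\mathbb E\mathcal T[\Xi]\big|^2=\frac{2(m-1)}{m^2d^2}\|\mathcal T\|_F^2\ge\frac{c_0^2}m .$$
By independence, no function of $w_a$ reduces this error. ∎

### A.7 Proof of Corollary 6

(a) By (2), $\Gamma_t(\lambda)\succeq\frac{\eta^2}B\Sigma_{V_{t-1}}(\mu_{t-1})\succeq\frac{\eta^2\sigma^2}B\Lambda$. Sum over $k\ge2$ and divide by $m$.

(b) Put $s^2=x^\top C_tx$ and let $Z$ be standard normal. Gaussian integration by parts gives
$$\nabla^2L_{C_t}(w)=\mathbb E\big[s^{-1}Z\,\phi_y'(w^\top x+sZ)\,xx^\top\big].$$
The bound follows from $\mathbb E|Z|\le1$.

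(c) The first claim follows from (9) and $\mathbb E|u_a|^2\le\sum_ia_i\lesssim1/m$. For the second, let $b_s$ be the mean squared distance between centralized SGD and gradient descent. Then $b_0=0$ and
$$b_{s+1}\le(1+\eta K)^2b_s+\frac{\eta^2KD}{mB}.$$
By (1), $b_t\lesssim1/m$. ∎
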